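\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\title{The limit of value iteration in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative model checkers run value iteration in floating-point arithmetic, and exact methods can start from the scheduler it produces. If the convergence threshold is lowered to zero, the iteration stops at a fixed point of the rounded operator. We study this limit in $p$-bit arithmetic without underflow, with every coefficient, product and sum rounded to nearest. First, the rounding errors do not cancel. For any Markov decision process whose coefficients are drawn from a density, with each transition losing some mass to a sink, the limit is too low on average. As $p\to\infty$, the mean relative error is at least $2^{-p-1}$ times the expected number of loops closed by an optimal run, given that it reaches the target. Second, the iteration can seek out the worst rounding errors. On a generic irreducible chain stopped with probability $\delta$ per step, with $\delta$ and $2^{-p}/\delta$ small enough, the error per expected step is within four units in the last place of the worst-case loss of the inner products. Third, when $p$ is part of the input, the limit is NP-hard to approximate within a small additive constant, even for Markov chains, and deciding whether its scheduler is optimal is $\PNP$-complete.
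\end{abstract}

\section{Introduction}

The verification of Markov decision processes (MDPs) rests on the computation of extremal reachability probabilities, usually by value iteration in floating-point arithmetic. Giro~\cite{Giro} showed how to turn the outcome into an exact answer. The scheduler found by the model checker gives a starting basis for an exact simplex solver, and no pivot is needed if that scheduler is optimal.

One of his experiments shows that lowering the threshold does not always produce an optimal scheduler. On an instance of a consensus protocol, the thresholds $10^{-16}$ and $10^{-323}$ give the same suboptimal result. Rounded value iteration has a limit of its own, which is what the model checker delivers at threshold zero. We ask where this limit lies, and whether one can tell that its scheduler is optimal without running the iteration.

The error caused by stopping early is well understood, and interval iteration controls it~\cite{HM}. Less is known about the error that remains at threshold zero. There are examples of wrong verdicts, and directed rounding gives safe bounds~\cite{Wimmer,Hartmanns}. Hartmanns~\cite{Hartmanns} reports that iterating to a floating-point fixed point missed the requested tolerance on 9 of 44 competition instances. Numerical analysis provides upper bounds, obtained by assuming that all rounding errors are as bad as possible~\cite[Chapter~17]{Higham}. Such bounds are often regarded as pessimistic, since errors that are independent and centred would largely cancel~\cite{HighamMary}.

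We prove lower bounds, making no hypothesis on the rounding errors. They have a common cause: a monotone iteration stops at the \emph{first} vector where the errors suffice to hold it.

Theorem~\ref{thm:loops} applies to every MDP after an arbitrarily small random perturbation, in the limit of high precision. Each loop closed by an optimal run costs, on average, at least half a unit in the last place. Theorem~\ref{thm:worst} involves no averaging. In a generic chain that is left slowly enough, the iteration passes through so many vectors that it meets one where all the inner products are rounded almost as badly as possible. Theorem~\ref{thm:hard} shows that this search can be made to solve satisfiability. Thus the exact probabilities can be computed in polynomial time, whereas their floating-point approximation is NP-hard to predict when the precision is part of the input. We do not know of earlier results of these three kinds for floating-point value iteration.

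Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:error} proves the two results on the error, and Section~\ref{sec:hard} proves the one on complexity. Section~\ref{sec:disc} discusses related ideas and the restrictions of our theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov decision processes}

We fix an objective $\opt\in\{\max,\min\}$ and assume that the usual graph-based preprocessing has been done. The target states are merged into a state $\top$, and the states whose optimal probability is $0$ are merged into a \emph{sink}. The remaining states form the set $S$, and $n=|S|$.

Each $s\in S$ has finitely many enabled transitions. A transition $\mu$ has a \emph{support} contained in $S\cup\{\top\}$ and a \emph{coefficient} $\mu(t)>0$ for each $t$ in the support. The coefficients add up to at most $1$, and the remaining mass goes to the sink. A scheduler picks one enabled transition in each state. A Markov chain is an MDP with one transition per state.

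We write $v_s>0$ for the optimal probability of reaching $\top$ from $s$. A scheduler is \emph{optimal} if it attains $v_s$ for all $s$. With the convention that vectors of probabilities have value $1$ at $\top$, we have $v_s=\opt_\mu\sum_t\mu(t)v_t$.

\begin{definition}
Follow a run of a Markov chain from $s$ until it leaves $S$, and maintain a simple path, initially $(s)$. When the run enters a state $t$ that is not on the path, append $t$. When $t$ is on the path, cut the path back to $t$ and say that the run \emph{closes a loop at $t$}. We write $\Lambda(s,t)$ for the expected number of loops closed at $t$. We write $L_s$ for the expected total number of loops, conditioned on reaching $\top$.
\end{definition}

This is Lawler's loop erasure~\cite{Lawler}. Whether a loop is closed at a given step depends only on the past. The Markov property therefore gives
\begin{equation}\label{eq:cond}
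\sum_{t\in S}\Lambda(s,t)\,v_t=v_sL_s\;.
\end{equation}

\subsection{Value iteration in floating point}

A \emph{float} is a binary number with a $p$-bit significand and an unrestricted exponent. The map $\fl$ rounds to the nearest float, with ties to even. For $y>0$ the unit in the last place is $\ulp(y)=2^{\lfloor\log_2y\rfloor+1-p}$, so that
\[ 2^{-p}y<\ulp(y)\le 2^{1-p}y\;. \]

To evaluate $\mu$ at a vector $x$, the model checker forms the products $\fl(\fl(\mu(t))\,x_t)$. It adds them along a binary tree fixed for $\mu$, applying $\fl$ after every addition. Call the result $F_\mu(x)$. Value iteration applies the monotone operator
\[ F(x)_s=\min\bigl\{1,\ \opt_{\mu\text{ enabled in }s}F_\mu(x)\bigr\}\;. \]
The cap at $1$ serves only to ensure that there is a limit for every input.

\begin{lemma}\label{lem:limit}
The iterates of $F$ from $0$ reach a fixed point $\lo$ in finitely many steps. Every vector $y\in[0,1]^S$ of floats with $F(y)\le y$ satisfies $\lo\le y$. All entries of $\lo$ are at least $(c/4)^n$, where $c$ is the least coefficient.
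\end{lemma}
\begin{proof}
By monotonicity the iterates increase and stay below $y$. They are positive in the same states as the exact iterates, hence in all of $S$ after $n$ steps. By induction, the positive entries of the $k$-th iterate are at least $(c/4)^k$. There are finitely many floats in $[(c/4)^n,1]$.
\end{proof}

We call $\lo$ the \emph{limit}. It is the least fixed point of $F$, so Gauss--Seidel updates lead to the same vector. The \emph{scheduler of the limit} picks in each state the first transition with the best value of $F_\mu(\lo)$. Iterating from the all-ones vector $\one$ leads to the greatest fixed point $\hi$.

On $[0,1]^S$, the operator $F$ differs from the exact operator by at most $C2^{-p}$, where $C$ depends only on the sizes of the supports. If every transition gives mass at most $\gamma<1$ to $S$, the exact operator is a $\gamma$-contraction, and hence
\begin{equation}\label{eq:apriori}
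\|x-v\|_\infty\le \frac{C\,2^{-p}}{1-\gamma}\qquad\text{for every fixed point $x$ of $F$}\;.
\end{equation}

\subsection{Rounding on fixed grids}\label{sec:grids}

Let $R_g$ round to the nearest multiple of $g$, with ties to the even multiple, and let $R=R_1$. Take a summation tree and label every node, leaves included, with a power of two $g\le1$. Given real inputs $a=(a_t)$ at the leaves, evaluate the tree, applying $R_g$ at each node. We call the result $f(a)$ a \emph{grid sum}. The function $f$ is nondecreasing and odd, and its values are multiples of the label of the root. Moreover,
\begin{equation}\label{eq:grid}
f(a+2\lambda)=f(a)+2\sum_t\lambda_t\quad\text{for integer vectors }\lambda,
\qquad
\Bigl|f(a)-\sum_ta_t\Bigr|\le\frac12\sum_{\text{nodes}}g\;.
\end{equation}

Suppose that no product or partial sum in an exact inner product is a power of two. For large $p$ and nearby arguments, every floating-point operation in it then has a fixed exponent. After a change of scale, the floating-point result is a grid sum of the unrounded products, with labels that do not depend on $p$.

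\section{The error of the limit}\label{sec:error}

For the first result we fix the supports and the summation trees, and we let the vector $\kappa$ of all coefficients vary.

\begin{assumption}\label{ass:density}
The vector $\kappa$ is drawn from a density with compact support in the open set where all coefficients are positive and those of each transition add up to less than $1$.
\end{assumption}

The density may be concentrated as close as we wish to any given MDP. We will see that the optimal scheduler is almost surely unique. The quantities $\Lambda$ and $L$ refer to its Markov chain. We put $u_t=2^p\ulp(v_t)$, which does not depend on $p$.

\begin{theorem}\label{thm:loops}
Under Assumption~\ref{ass:density}, the triple $\bigl(\kappa,\,2^p(v-\lo),\,2^p(\hi-v)\bigr)$ is uniformly bounded and converges in distribution, as $p\to\infty$, to a triple $(\kappa,e,e')$. Given $\kappa$, the vectors $e$ and $e'$ have the same distribution. Almost surely, for all $s\in S$,
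\[ \E[e_s\mid\kappa]\ \ge\ \frac12\sum_{t\in S}\Lambda(s,t)\,u_t\ \ge\ \frac12\,v_sL_s\;. \]
\end{theorem}

In this regime, interval iteration with rounding to nearest stops with mean relative width at least $2^{-p}L_s$, while the midpoint of its interval is unbiased to first order.

As an example, take the symmetric walk on $\{0,\dots,2k\}$ started at $k$, with target $2k$. It makes $k^2$ steps on average, its loops have length two, and its final simple path has $k$ states. By symmetry, $L_k=k(k-1)/2$. For small perturbations of this chain, the lower bound on the mean relative error is close to $2^{-p}k(k-1)/4$. This has the same order as the worst-case bound, which is proportional to the expected number of steps.

For the second result, let $P$ be an irreducible stochastic matrix on $S$ with stationary distribution $\pi$. Let $r\in(0,1)^S$ and $w=\sum_s\pi_sr_s$. The chain $M_\delta$ moves from $s$ to $t\in S$ with probability $(1-\delta)P(s,t)$, and to $\top$ with probability $\delta r_s$. Its runs have expected length $1/\delta$.

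\begin{assumption}\label{ass:generic}
\textup{(i)} After one positive entry is deleted from each row of $P$, the other positive entries, together with $1$, are linearly independent over $\mathbb Q$.
\textup{(ii)} No product or partial sum in the exact evaluation of $\sum_tP(s,t)w$ is a power of two.
\textup{(iii)} In each state, the term for $\top$ is added last.
\end{assumption}

Conditions (i) and (ii) hold for almost all $P$ and $r$ with given supports. Let $f_s$ be the grid sum that describes the evaluation of $\sum_tP(s,t)w$, in units of $\ulp(w)$. Its \emph{worst-case loss} is
\[ m_s=\sup_a\Bigl(\sum_ta_t-f_s(a)\Bigr)\;. \]

\begin{theorem}\label{thm:worst}
Under Assumption~\ref{ass:generic} there is $\delta_0>0$ such that, whenever $\delta<\delta_0$ and $2^{-p}<\delta_0\delta$, the limit for $M_\delta$ satisfies
\[ \Bigl|\,\frac{\delta\,(v_s-\lo_s)}{\ulp(w)}-\sum_{t\in S}\pi_tm_t\Bigr|\le4\qquad\text{for all }s\in S\;. \]
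If the $d$ terms of row $s$ are added one at a time in decreasing order, then $m_s$ is half the sum of all the labels of $f_s$, and $m_s\ge(d+1)/8$.
\end{theorem}

With this order of summation, and at least $d$ successors in every row, the bound that charges half a unit in the last place to every operation is therefore attained up to a factor $1-O(1/d)$.

The two subsections below prove these theorems.

\subsection{The cost of a loop}

We first treat an abstract system of equations. Let $P$ be a nonnegative matrix on $S$ with row sums at most $\gamma<1$, and let $\Lambda$ count the loops of the corresponding chain. Let $u_s>0$, and let $\omega_s$ $(s\in S)$ be independent random elements. Consider measurable functions $\Phi_s(z)=\Phi_s(\omega_s,z)$ of $z\in\R^S$ with the following properties.
\begin{itemize}
\item[(A1)] $\Phi_s$ is nondecreasing in $z$, and $|\Phi_s(z)-(Pz)_s|$ is bounded by a constant.
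\item[(A2)] All values of $\Phi_s(\omega_s,\cdot)$ lie in one coset $\Gamma_s$ of $u_s\Z$, and this coset is uniformly distributed.
\item[(A3)] For every $h\in\R^S$ there is a measure-preserving map $\sigma_h$ such that
$\Phi_s(\omega_s,z+h)=\Phi_s(\sigma_h\omega_s,z)+(Ph)_s$ for all $z$.
\item[(A4)] $\E\,\Phi_s(0)=0$.
\end{itemize}

Fix $A\subseteq S$ and prescribe $z$ outside $A$. The equations $z_t=\Phi_t(z)$, $t\in A$, have a least solution. It lies below every vector that has the prescribed values and satisfies $\Phi_t(z)\le z_t$ on $A$. Indeed, by (A1) a sufficiently negative constant on $A$ lies below all such vectors and below its own image. Iterating from it gives a bounded increasing sequence, which becomes constant by (A2). We write $z^A$ for the least solution with value $0$ outside $A$. It is bounded by a constant.

By (A3) and (A4), each $\Phi_s$ is unbiased at every fixed argument. The least solution is nevertheless biased.

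\begin{lemma}\label{lem:bias}
For all $s\in S$ we have $\E\,z^S_s\le-\frac12\sum_t\Lambda(s,t)u_t$.
\end{lemma}
\begin{proof}
For $s\in A$, run the chain from $s$ until it leaves $A$, and give weight $u_t$ to each loop closed at $t$. Let $\ell(A,s)$ be the expected total weight, and put $\ell(A,s)=0$ for $s\notin A$. We prove $\E z^A_s\le-\ell(A,s)/2$ by induction on $|A|$.

Fix $s\in A$, and write $u=u_s$ and $A'=A\setminus\{s\}$. Let $h_t$ be the probability of hitting $s$ from $t$ without leaving $A$. Thus $h_s=1$, $h=Ph$ on $A'$, and $h=0$ outside $A$. The probability of returning to $s$ is $\rho=(Ph)_s<1$. A return closes a loop at $s$ and resets the simple path to $(s)$, so
\begin{equation}\label{eq:looprec}
(1-\rho)\,\ell(A,s)=\sum_tP(s,t)\,\ell(A',t)+\rho u\;.
\end{equation}
We derive a matching inequality for $z^A_s$.

\emph{Eliminating the other states.} For $\tau\in\R$, let $y(\tau)$ be the least solution on $A'$ with value $\tau$ at $s$ and $0$ outside $A$. It is independent of $\omega_s$. By (A3), the vector $y(\tau)-\tau h$ is $z^{A'}$ evaluated at the shifted elements $\sigma_{\tau h}\omega_t$. It therefore has the distribution of $z^{A'}$. Put $\xi=\Phi_s(z^{A'})$. Applying (A3) at $s$, we obtain, for each fixed $\tau$,
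\begin{equation}\label{eq:law}
\Phi_s(y(\tau))-\tau\quad\text{has the distribution of}\quad\xi-(1-\rho)\tau\;.
\end{equation}
By independence, (A3) and (A4), we have $\E\xi=\sum_tP(s,t)\,\E z^{A'}_t$. By (A2), $\xi$ is uniform modulo $u$.

\emph{Counting grid points.} Let $B=\{\tau\in\Gamma_s:\Phi_s(y(\tau))>\tau\}$. If $\tau\in\Gamma_s\setminus B$, then $z^A\le y(\tau)$. Hence $B$ contains every point of $\Gamma_s$ below $z^A_s$. Choose a constant $M$ such that $z^A_s>-M$ and $Z:=\xi+(1-\rho)M>0$ always hold. Let $\tau_0$ be the first point of $\Gamma_s$ above $-M$, and let $N=|B\cap(-M,\infty)|$. Then
\begin{equation}\label{eq:count}
z^A_s\le\tau_0+uN\;,\qquad \E\tau_0=-M+u/2\;.
\end{equation}

For $0<\theta<u$, put $D_\theta=\bigcup_{j\ge1}(ju-\theta,ju]$. An interval $(\tau-\theta,\tau]$ contains at most one point $\tau'$ of $B$. If it contains one, then $\Phi_s(y(\tau))\ge\Phi_s(y(\tau'))>\tau'$ by monotonicity. So $\Phi_s(y(\tau))=\tau'+ju$ for some $j\ge1$, and $\Phi_s(y(\tau))-\tau\in D_\theta$. Integrating over $\tau$ and using~\eqref{eq:law} gives
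\[ \theta\,\E N\le\int_{-M}^\infty\Pr\bigl[\xi-(1-\rho)\tau\in D_\theta\bigr]\,d\tau
=\frac{\E\Leb\bigl(D_\theta\cap(-\infty,Z)\bigr)}{1-\rho}\;. \]
Divide by $\theta$ and let $\theta\to0$. By bounded convergence, and because $Z$ is uniform modulo $u$,
\[ (1-\rho)\,\E N\le\E\lfloor Z/u\rfloor=\E Z/u-1/2\;. \]
Substituting in~\eqref{eq:count}, the constant $M$ cancels and we obtain
\[ (1-\rho)\,\E z^A_s\le\sum_tP(s,t)\,\E z^{A'}_t-\rho u/2\;. \]
Together with~\eqref{eq:looprec}, this completes the induction.
\end{proof}

Next we show that the low-order bits in value iteration behave like the elements $\omega_s$. Fix a scheduler that reaches $\top$ with positive probability from every state. In the following lemma, $P(s,t)$ denotes its coefficients, $v$ its reachability probabilities, and $Q(s,t)=P(s,t)v_t$. Pairs $(s,t)$ always range over the supports.

\begin{lemma}\label{lem:phases}
List the functions $Q(s,t)$ for $t\in S\cup\{\top\}$ and $P(s,t)$ for $t\in S$ as a vector $q(\kappa)$. No nontrivial linear combination of them is constant. If $\kappa$ has a density, then $(\kappa,\,2^pq(\kappa)\bmod2)$ converges in distribution to $(\kappa,\omega)$, where $\omega$ is uniform on the torus and independent of $\kappa$.
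\end{lemma}
\begin{proof}
We have $v_s=\sum_tQ(s,t)$ and $P(s,t)=Q(s,t)/v_t$. The map $P\mapsto Q$ thus has a smooth inverse, and we may treat the $Q(s,t)$ as free variables. Suppose that
\[ \sum_{s,t}k_{s,t}Q(s,t)+\sum_{t\in S}\frac{\sum_sl_{s,t}Q(s,t)}{v_t} \]
is constant. The $v_t$ are linear forms in disjoint sets of variables. As there is no pole along $v_t=0$, the form $\sum_sl_{s,t}Q(s,t)$ is a multiple of $v_t$. Since $t$ can reach $\top$, the form $v_t$ contains a variable $Q(t,t')$ with $t'\ne t$, so this multiple is zero. Hence $l=0$, and then $k=0$.

For a nonzero integer vector $k$, the rational function $k\cdot q$ is therefore nonconstant, and its gradient vanishes only on a null set. It maps absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, $\int\psi(\kappa)\exp(i\pi2^pk\cdot q(\kappa))\,d\kappa\to0$ for every integrable $\psi$. Weyl's criterion gives the convergence.
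\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:loops})]
Boundedness follows from~\eqref{eq:apriori}.

\emph{Localization.} Call $\kappa$ \emph{regular} if each state has a unique best transition with respect to $v$, and no coefficient, product or partial sum in the exact evaluation of these transitions is a power of two. Regular points form an open set, and this set has full measure. To see this, take a scheduler $\eta$ with positive values $v^\eta$, and a transition $\mu\ne\eta(s)$ enabled in $s$. The vector $v^\eta$ does not depend on the coefficients of $\mu$, so $\sum_t\mu(t)v^\eta_t=v^\eta_s$ holds only on a null set. Powers of two occur only on a null set by Lemma~\ref{lem:phases}.

We split the density into countably many pieces, and so we may assume that it is supported in a small neighbourhood of a regular point. There the optimal scheduler and all the exponents are fixed. Let $P$ and $Q$ refer to this scheduler. For large $p$ and $x=v+O(2^{-p})$, the value $F(x)_s$ comes from the optimal transition. Moreover, $2^pF(x)_s$ is a fixed grid sum $f_s$ of the numbers $2^p\widehat P(s,t)x_t$, where $\widehat P=\fl(P)$. The root of $f_s$ has label $u_s$.

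\emph{The scaled equations.} Write $x=v+2^{-p}z$, with $z_\top=0$, and put
\[ \alpha_{s,t}=2^pQ(s,t)\;,\qquad\beta_{s,t}=2^pP(s,t)\;,\qquad \epsilon_{s,t}=R_g(\beta_{s,t})-\beta_{s,t}\;, \]
where $g=2^p\ulp(P(s,t))$. Note that $\beta_{s,\top}=\alpha_{s,\top}$. The equation $x=F(x)$ becomes
\begin{equation}\label{eq:scaled}
z_s=f_s\Bigl(\bigl(\alpha_{s,t}+\epsilon_{s,t}v_t+\widehat P(s,t)z_t\bigr)_t\Bigr)-\sum_t\alpha_{s,t}\;.
\end{equation}
The solutions of~\eqref{eq:scaled} are bounded, and so are the scaled fixed points of $F$. For large $p$ the two sets therefore coincide. By~\eqref{eq:grid}, the equations depend on $\alpha$ and $\beta$ only modulo $2$.

Let $\Phi_s(\omega_s,z)$ be the right-hand side of~\eqref{eq:scaled} with $P$ in place of $\widehat P$. Here $\omega_s$ consists of the $\alpha_{s,t}$, and of the $\beta_{s,t}$ for $t\in S$, now taken independent and uniform modulo $2$. Property (A1) follows from~\eqref{eq:grid}. Property (A2) holds with $\Gamma_s=u_s\Z-\sum_t\alpha_{s,t}$. For (A3), let $\sigma_h$ add $P(s,t)h_t$ to $\alpha_{s,t}$ for each $t\in S$. Finally, all the roundings are odd functions, so
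\begin{equation}\label{eq:odd}
\Phi_s(-\omega_s,-z)=-\Phi_s(\omega_s,z)\;,
\end{equation}
which gives (A4).

\emph{Passing to the limit.} We claim that the least and greatest solutions of~\eqref{eq:scaled}, as functions of $(\widehat P,v,\omega)$, are continuous at $(P,v,\omega)$ for almost every $\omega$. Take representatives of $\alpha$ and $\beta$ in $(0,2)$. Every solution has the form $z_t=u_tk_t-\sum_{t'}\alpha_{t,t'}$, with $k$ in a fixed finite set of integer vectors.

Almost surely, no $\beta_{s,t}$ is at a rounding tie. Now fix $k$. For $t\in S$, the input of leaf $t$ of $f_s$ is an affine function of $\alpha_{s,t}$ with slope $1$ or $1-P(s,s)$. Almost surely it is not at a tie either. The input of leaf $\top$ is $R_g(\beta_{s,\top})$, which is locally constant. So all the rounded products are locally constant, and hence so is the set of $k$ that give solutions. This proves the claim.

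Since $\widehat P\to P$, Lemma~\ref{lem:phases} and the continuous mapping theorem give the convergence in distribution. The vector $-e$ is the least solution of $z=\Phi(z)$, and $e'$ is the greatest. By~\eqref{eq:odd}, $e$ and $e'$ have the same distribution given $\kappa$. The first inequality of the theorem is Lemma~\ref{lem:bias}. The second follows from $u_t>v_t$ and~\eqref{eq:cond}.
\end{proof}

\subsection{Chains that are left slowly}

We return to the notation of Theorem~\ref{thm:worst}. An \emph{array} is a real matrix indexed by the support of $P$, and $a_s$ denotes row $s$ of the array $a$. Raising every entry of a vector by $k$ adds $kP$ to the array of its products. The next lemma says that a bounded $k$ makes all the rows round badly at once.

\begin{lemma}\label{lem:search}
There are parities $\varepsilon_s\in\{0,1\}$, an integer $K$ and a number $\theta>0$ with the following property. Let $P'$ be an array whose entries are within $\theta$ of those of $P$. Let $a$ be an array and let $\nu_s\equiv\varepsilon_s\pmod 2$ be integers such that $\sum_ta_{s,t}\le\nu_s+m_s-\frac14$ for all $s$. Then some integer $0\le k\le K$ satisfies
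\[ f_s(a_s+kP'_s)\le\nu_s+k\qquad\text{for all }s\;. \]
\end{lemma}
\begin{proof}
Choose an array $a^*$ with $\sum_ta^*_{s,t}\ge f_s(a^*_s)+m_s-\frac18$ for all $s$, and let $\varepsilon_s$ be the parity of $f_s(a^*_s)$.

Let $V$ be the space of arrays with zero row sums, and let $V_\Z$ be its lattice of integer points. Let $J$ be the array with $1$ at the entries deleted in Assumption~\ref{ass:generic}(i) and $0$ elsewhere. Then $P-J\in V$. By Kronecker's theorem, the nonnegative multiples of $P-J$ are dense in $V/V_\Z$. By compactness, there is $K>0$ such that the multiples $j(P-J)$ with $0\le2j\le K$ come within $1/(32n)$ of every point of this torus, in the maximum norm. Put $\theta=1/(16nK)$.

Now let $a$ and $\nu$ be given. By adding an even integer to one entry in each row of $a^*$, we may assume that $f_s(a^*_s)=\nu_s$. Each row sum of $a^*$ then exceeds that of $a$ by at least $1/8$. So there is $b\in V$ with $a+b\le a^*-1/(8n)$ in every entry. Choose $k=2j\le K$ and $\lambda\in V_\Z$ with $\|j(P-J)-b/2-\lambda\|_\infty\le1/(32n)$. Then, entry by entry,
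\[ a+kP'\le a+b+2\lambda+kJ+\frac1{16n}+K\theta\le a^*+2\lambda+kJ\;. \]
Monotonicity and~\eqref{eq:grid} give $f_s(a_s+kP'_s)\le\nu_s+k$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:worst})]
Let $H=(I-(1-\delta)P)^{-1}$, a nonnegative matrix. As $\delta\to0$, every row of $\delta H$ tends to $\pi$, and so $v=\delta Hr\to w\one$. All the vectors at which we evaluate $F$ lie within $O(2^{-p}/\delta)$ of $v$. For small $\delta_0$ they are close to $w\one$, and Subsection~\ref{sec:grids} applies.

From now on we measure all values in units of $\ulp(w)$. Let $b$ be the vector $\delta r$ in these units, and let $\widehat P$ and $\widehat b$ be the stored versions of $(1-\delta)P$ and $b$. Then
\begin{equation}\label{eq:local}
F(x)_s=R\Bigl(f_s\bigl((\widehat P(s,t)x_t)_t\bigr)+\widehat b_s\Bigr)\;,\qquad
\bigl\|\widehat Px+\widehat b-(1-\delta)Px-b\bigr\|_\infty\le1\;.
\end{equation}
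The inequality holds because each coefficient is stored with relative error at most $2^{-p}$.

For $x=\lo$, equation~\eqref{eq:local} gives $\lo\ge(1-\delta)P\lo+b-m-\frac32\one$. Therefore
\begin{equation}\label{eq:upper}
v-\lo\le H\bigl(m+\tfrac32\one\bigr)\;.
\end{equation}

For the other direction, let $\zeta=v-H(m-\frac{15}4\one)$, so that $(1-\delta)P\zeta+b=\zeta+m-\frac{15}4\one$. Put $c_s=\lfloor\widehat b_s+\frac12\rfloor$. Let $y_s$ be the integer in $[\zeta_s,\zeta_s+2)$ for which $\nu_s=y_s-c_s$ has parity $\varepsilon_s$. By~\eqref{eq:local},
\[ \widehat Py+c\ \le\ (1-\delta)Py+b+\tfrac32\one\ \le\ (1-\delta)P\zeta+b+\tfrac72\one\ \le\ y+m-\tfrac14\one\;. \]
For small $\delta_0$ we can apply Lemma~\ref{lem:search} with $P'=\widehat P$ and $a_{s,t}=\widehat P(s,t)y_t$. It gives $k\le K$ with $F(y+k\one)\le y+k\one$. By Lemma~\ref{lem:limit} we have $\lo\le y+K\one$, and hence
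\begin{equation}\label{eq:lower}
v-\lo\ge H\bigl(m-\tfrac{15}4\one\bigr)-(K+2)\one\;.
\end{equation}
The integer $K$ does not depend on $\delta$ or $p$. Multiplying~\eqref{eq:upper} and~\eqref{eq:lower} by $\delta$ proves the first statement.

For the second statement, \eqref{eq:grid} shows that $m_s$ is at most half the sum of the labels. In decreasing order, each new term is at most half of the partial sum it produces. If that addition has label $g$, the new leaf thus has label at most $g/2$. Let the first leaf output $0$, and let each later leaf output $g/2$. Every addition is then a tie and returns $0$. The input of each leaf may exceed its output by anything less than half its label. So the loss comes arbitrarily close to half the sum of all the labels. Finally, the $j$-th partial sum is at least $jw/d$, so its label is at least $j/(2d)$. Summing over $1\le j\le d$ gives $m_s\ge(d+1)/8$.
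\end{proof}

\section{Predicting the limit}\label{sec:hard}

In this section the input consists of an MDP with rational coefficients, its summation trees, and the precision $p$ in unary. The objective is the maximum.

\begin{theorem}\label{thm:hard}
\textup{(a)} Given a state $s$ and a rational $\tau$, deciding whether $\lo_s\le\tau$ is $\NP$-complete. It is $\NP$-hard to distinguish $\lo_s\le5/8$ from $\lo_s\ge3/4$, even for Markov chains.

\textup{(b)} Deciding whether the scheduler of the limit is optimal is $\PNP$-complete, even if only two states have a choice.

Both lower bounds hold when all coefficients are floats and all supports have at most two elements.
\end{theorem}

The hardness thus comes neither from storing the input nor from the order of summation.

We put $u=2^{-p}$ and measure values in units of $u$. The floats in $[1/2,1]$ become the integers in $[2^{p-1},2^p]$, and $3/4$ becomes $X=3\cdot2^{p-2}$. We view a state as a gate whose inputs are the values of its successors. The gates below are evaluated at integers between $\frac{11}{16}2^p$ and slightly more than $X$, with $p$ large compared with their parameters. Every inexact operation in them is then an application of $R$.

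\paragraph{Shifts.} For an integer $c\ne0$, a \emph{shift by $c$} moves to its input with probability $1-4|c|u$, and to $\top$ with probability $(3|c|+c)u$. On input $y$ it computes
\[ R\bigl(y-3|c|-4|c|u(y-X)\bigr)+3|c|+c\;. \]
This equals $y+c$ if $8|c|\,|y-X|<2^p$. It is at least $y+c$ for smaller $y$ in our range.

\paragraph{Averages.} A fair coin between inputs $y$ and $y'$ computes $R((y+y')/2)$. Let $b,b'$ be bits. Because ties go to even, the inputs $y+b$ and $y+b'$ give $y+(b\vee b')$ if $y$ is odd, and $y+(b\wedge b')$ if $y$ is even. With shifts by $\pm1$, both connectives are available for odd $y$.

\paragraph{Bit tests.} Let $i\ge1$ and $a=2^{-i-1}$. Consider a state that moves with probability $1-a$ to its input $y$, and with probability $a$ to the shift of $y$ by $2^i$. For odd $y$ there are no ties, and it computes
\[ y-R(ay)+R(ay+1/2)\;. \]
This is $y+1$ if the binary digit of $y$ of weight $2^i$ (\emph{bit $i$}) is $0$, and it is $y$ otherwise. Shifting by $2^i$ before the test and by $-2^i$ after it gives the complementary test.

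\medskip
Let $\varphi$ be a Boolean formula in $N\ge1$ variables. We say that an integer \emph{satisfies} $\varphi$ if its bits $1,\dots,N$ do. We build an acyclic network with one input $x$, as follows. Brackets denote truth values.
\begin{enumerate}
\item Average $x$ with its shift by $1$. This gives the even number $x'=x+[x\text{ is odd}]$.
\item Shift by $1$ to obtain the odd number $y=x'+1$. It has the same bits $1,\dots,N$ as $x'$.
\item Write $\neg\varphi$ in negation normal form. Using bit tests and the two connectives, compute $y+[x'\text{ does not satisfy }\varphi]$.
\item Shift by $C$ and then by $-C-1$. Here $C=9D$, and $D$ is the number of states in the network.
\end{enumerate}
The intended output is
\[ G^*(x)=x+[x\text{ is odd}]+[x'\text{ does not satisfy }\varphi]\;. \]
We have $G^*(x)\ge x$, with equality exactly when $x$ is even and satisfies $\varphi$.

Put $\Delta=2^{N+2}+C+1$. All shifts have $|c|\le\Delta$, and all intended values lie in $[x,x+\Delta]$. Let $p$ be least with $2^p\ge64D\Delta^2$. The construction takes polynomial time, and all its coefficients are floats. Let $G$ be the function that the network computes in floating point, and let $G_0$ be the affine function that it computes in exact arithmetic.

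\begin{lemma}\label{lem:network}
\textup{(i)} $G(x)=G^*(x)$ for all integers $x$ with $|x-X|\le2^{N+1}$.
\textup{(ii)} $G_0(X)>X$.
\textup{(iii)} If $\varphi$ is unsatisfiable, then $G(x)>x$ for every float $0\le x\le X$.
\end{lemma}
\begin{proof}
(i) All inputs of shifts are within $2\Delta$ of $X$, and $16\Delta^2<2^p$. So every gate returns its intended value.

(ii) In exact arithmetic a shift maps $y$ to $y+c-4|c|u(y-X)$. Without the last term, step~1 would give $X+\frac12$ and step~2 would give $X+\frac32$. Each bit test, and hence step~3, would give $X+2$, and the output would be $X+1$. Each omitted term has absolute value at most $8\Delta^2u\le1/(8D)$, and no gate amplifies errors. Hence $G_0(X)\ge X+\frac78$.

(iii) Suppose first that $\frac{11}{16}2^p\le x\le X$. Each gate is monotone, and on its intended inputs it returns at least its intended value. By induction, $G(x)\ge G^*(x)>x$.

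Now suppose that $x<\frac{11}{16}2^p$. Each state adds a rounding error of at most $3/2$, so $|G(x)-G_0(x)|\le2D$. Because of the shift by $C$, the slope of $G_0$ is at most $1-4Cu$. Using (ii),
\[ G(x)-x\ \ge\ 4Cu(X-x)-2D\ \ge\ C/4-2D\ >\ 0\;.\qedhere \]
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:hard})]
By Lemma~\ref{lem:limit}, we have $\lo_s\le\tau$ exactly when some vector $y$ of floats in $[(c/4)^n,1]$ satisfies $F(y)\le y$ and $y_s\le\tau$, where $c$ is the least coefficient. This is a condition in $\NP$. Binary search with an $\NP$ oracle therefore finds $\lo$ and its scheduler. Optimality of a scheduler can be checked in polynomial time by linear programming. This proves the two upper bounds.

\emph{Hardness in (a).} Let $h$ be the output state of the network, and use $h$ also as its input. We obtain a Markov chain in which $\lo_h$ is the least fixed point of $G$. If $\varphi$ is satisfiable, some even integer in $[X-2^{N+1},X)$ satisfies it, and $\lo_h<X$ by Lemma~\ref{lem:network}(i). Otherwise $\lo_h>X$ by Lemma~\ref{lem:network}(iii).

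To widen the gap, add a state $o$ that stays in place with probability $1-2u$ and moves to $h$ with probability $2u$. In this paragraph we use unscaled values. The update of $o$ is
\[ y\mapsto\fl\bigl(\fl((1-2u)y)+2u\,\lo_h\bigr)\;. \]
Suppose that $\lo_h<3/4$. For $y=5/8$ the product rounds to $y-u$ and the second term is less than $3u/2$, so the result is at most $y$. Hence $\lo_o\le5/8$. Suppose instead that $\lo_h>3/4$, so that the second term exceeds $3u/2$. For $1/2\le y<3/4$, the rounded product is at least $y-u$, and the sum exceeds $y+u/2$. For $y<1/2$, the rounded product exceeds $y-5u/4$, the sum exceeds $y+u/4$, and the next float is at most $y+u/2$. In both cases the result is greater than $y$. Hence $\lo_o\ge3/4$.

\emph{Hardness in (b).} By a theorem of Krentel~\cite{Krentel}, it is $\PNP$-hard to find the last bit of the lexicographically least satisfying assignment of a satisfiable formula. (He states it for the greatest assignment. Our form follows by admitting the all-false assignment and then negating all variables.)

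Take the chain above without $o$, and return to units of $u$. Give $h$ a second transition that reaches $\top$ with probability $3/4$ and the sink otherwise. Now $\lo_h$ is the least $x\ge X$ with $G(x)\le x$. Since $2^{N+1}$ divides $X$, its bits $N,\dots,1$ form the least satisfying assignment. We have $G(\lo_h)=\lo_h\ge X$, so the scheduler of the limit picks the first transition of $h$. This choice is optimal by Lemma~\ref{lem:network}(ii).

Attach to the state $y$ of step~2 the two tests of bit $1$. Call them $t_0$ and $t_1$, where $t_b$ computes $y+[\text{bit $1$ equals }b]$. A shift by $c$ changes an exact value by at most $4|c|$. So the exact values of $t_0$ and $t_1$ differ by at most $20$, and that of $t_0$ is at least $X-10$.

Consider a gate that moves to its input with probability $1-4u$ and to $\top$ with probability $11u/4$. On the computed values at hand it returns $R(y-3+11/4)=y$. It lowers any exact value in $[\frac{23}{32}2^p,2^p]$ by an amount between $1/8$ and $5/4$. Pass $t_0$ through $200$ such gates, and call the last one $t_0'$. The exact values stay in this range, so the exact value of $t_0'$ is less than that of $t_1$. Its computed value is that of $t_0$.

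Finally, add a state that chooses between moving to $t_1$ and moving to $t_0'$. Only the first choice is optimal. The scheduler of the limit makes it exactly when the last bit of the least satisfying assignment is $1$.
\end{proof}

\section{Discussion and further work}\label{sec:disc}

\noindent\textbf{Stagnation.} For a single state with a self-loop, the stalling of a rounded recursion is the dead-band effect of digital filters~\cite{Blackman,Jackson}. Croci and Giles~\cite{CG} show that rounding to nearest makes discretizations of the heat equation stagnate when the time step is small. Theorem~\ref{thm:loops} gives a lower bound for arbitrary transition graphs, where no single update need be slow. Theorem~\ref{thm:worst} concerns a further effect, which is due to the separate rounding of the products and partial sums.

\medskip\noindent\textbf{Sandpiles.} If each update were rounded only once, on a grid common to all states, then raising one entry by one unit would be a toppling in an abelian sandpile~\cite{Dhar}. On undirected graphs, the mean height of a recurrent sandpile is known to be tied to the rate at which loop erasure removes loops~\cite{LP,KW}. That connection suggested counting loops. Floating-point arithmetic lacks the structure behind it, because the grids differ between states and the roundings do not commute with a shift by one unit. The proof of Lemma~\ref{lem:bias} uses neither sandpiles nor reversibility.

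\medskip\noindent\textbf{Complexity.} Balaji et al.~\cite{Balaji} prove that finding the action chosen by \emph{exact} value iteration, after a number of steps given in binary, is EXPTIME-complete. There the limit is easy and the intermediate steps are hard. Reachability in rounded linear dynamical systems is studied in~\cite{Baier,Lefaucheux}. The closest precedent we know for Theorem~\ref{thm:hard} is the NP-hardness of response-time computation~\cite{ER}, which also asks for the least fixed point of a monotone recurrence with several roundings. That recurrence multiplies rounded quotients by large integers. In our setting all the weights are probabilities, and the only nonlinearity in the Markov chain is the rounding of the machine.

\medskip\noindent\textbf{Further work.} Our results are asymptotic, and they do not by themselves explain the consensus instance in~\cite{Giro}. Theorem~\ref{thm:loops} gives no rate of convergence, and its perturbation removes ties between transitions. With ties, maximizing over several rounded values should push the limit upwards, and we do not know when this outweighs the cost of the loops. The lower bound in Theorem~\ref{thm:worst} is informative only if $\sum_t\pi_tm_t>4$. Its constant $\delta_0$ comes from Kronecker's theorem and may be very small for large chains. Theorem~\ref{thm:hard} needs the precision to grow with the input, and it uses very small probabilities. We leave open whether the hardness persists for a fixed finite set of probabilities.

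\end{document}
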